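# Exact updating of uncertainty sets for multivariable plants: faces, finite memory and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The states of a linear discrete-time plant that agree with measurements under bounded noise form a polytope, the uncertainty set. For scalar time-invariant plants, Hill, Luo and Schwerdtfeger showed how its points and normal vectors pass from one time instant to the next. They left open the multivariable and time-varying cases, and whether the complexity of the set levels off under random measurements. We propagate the whole face lattice, for every multivariable time-varying plant, in linear time when the dimensions and noise set are fixed. We then show that, for minimal plants and their periodic and switched analogues, the recursion has finite memory under random measurements. Except with probability exponentially small in $N$, the last $N$ measurements determine the set exactly. The complexity therefore levels off in distribution, at every order. It need not level off in the mean: for a stable third order plant with uniform noise, the expected number of vertices grows exponentially.

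## 1 INTRODUCTION

Suppose that the disturbances and measurement errors of a linear plant are known only to lie in a polytope. The states that cannot be ruled out at time $k$ form the *uncertainty set* $S_k$. Its recursive computation goes back to Schweppe [13] and Witsenhausen [17]. Exact methods based on Fourier–Motzkin elimination, such as [15], must generate and then remove redundant inequalities. Constrained zonotopes [14] avoid this, but their exact representation grows at every step and is in practice replaced by an outer approximation. See [10] for a survey of polyhedral methods in control.

The closest work to ours is that of Hill, Luo and Schwerdtfeger [8], continued in [7]. They treat scalar time-invariant plants with an invertible system matrix and interval noise bounds. Their main results, [8, Theorems 10 and 11], say that points of $S_k$ evolve by the plant and normal vectors by a dual plant, the two being coupled by a condition called alignment. They raise two questions. The first is whether this theory extends to multivariable and time-varying plants. The second comes from simulations with random measurements. The complexity of $S_k$ showed no long term growth at order five, but they could not tell whether it ever levels off at higher orders.

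We answer both questions. Theorem 5 removes the restrictions on the plant and strengthens the conclusion from points to faces: every face of $S_{k+1}$ comes from exactly one aligned pair of faces. Its proof combines the viewpoint of [8] with standard facts on sections and projections of polytopes [12, 18]. Theorem 6 turns it into a linear time update.

Our principal result concerns many steps of the recursion. We show that every observable and reachable plant has short blocks of measurements that erase all earlier information, and that these blocks fill a set with non-empty interior (Theorem 4). Under random measurements they recur. Thus $S_k$ is usually *equal* to the set computed from a recent window, and its number of faces has a tail bound independent of time (Theorem 7). Cong, Wang and Zhou [4] used windows of measurements to obtain outer bounds, and proved that the effect of the initial set stays bounded. We know of no earlier result giving exact equality, or a time-independent probabilistic bound on the number of faces.

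Two ideas behind this result come from elsewhere. That noise near its bounds makes a membership set small is familiar in parameter identification [2]. Events that erase the past of a random recursion are the renovating events of Borovkov [3]. The work here lies in proving that such events exist, since a small uncertainty set can still depend on the remote past.

Finally, Theorem 9 shows that the bound in probability cannot be replaced by a bound in the worst case or in the mean. The worst case example is Goldfarb's cube [6, 1, 5], which we realise as the set of trajectories of a plant. The example for the mean needs a different plant and a branching argument.

## 2 Basic Setup

The plant has state $x_k\in\mathbb R^m$, disturbance $u_k\in\mathbb R^p$ and measurement $z_k\in\mathbb R^q$:

$$x_{k+1}=A_kx_k+B_ku_k,\qquad y_k=C_kx_k+D_ku_k,\qquad z_k=y_k+w_k. \tag{1}$$

The noise $e_k=(u_k,w_k)$ lies in a polytope $W_k$ with non-empty interior. The *plant data* $(A_k,B_k,C_k,D_k,W_k)$ are known and deterministic. The initial state lies in a polytope $S_0$, possibly a point. The set $S_k$ consists of all $x_k$ consistent with these conditions and with $z_0,\dots,z_{k-1}$. We assume throughout that it is non-empty.

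### 2.1 Notation

We write $z_{s:t}$ for $(z_s,\dots,z_t)$, $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{ri}$ for relative interior. Also $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. When only one step is involved we drop the subscript $k$ and mark the next instant by a superscript $+$.

### 2.2 The dual system

The dual system relates $f,f^+\in\mathbb R^m$ and $(y^*,u^*)\in\mathbb R^q\times\mathbb R^p$ by

$$A^Tf^+=f+C^Ty^*,\qquad B^Tf^+=D^Ty^*+u^*. \tag{2}$$

For the plants of [8], solving for $f^+$ and $u^*$ gives the dual system used there, with $A^*=A^{-T}$ and $B^*=A^{-T}C^T$. The form (2) also makes sense when $A$ is singular.

### 2.3 Polytopes

A *face* of a polytope $S$ means a non-empty face, $S$ itself included. A vector $f$ *exposes* the face on which $\langle f,\cdot\rangle$ is largest. The normal cone $\mathcal N_S(x)$ is the set of $f$ for which this face contains $x$. It is the same for all $x\in\operatorname{ri}F$, and is then written $\mathcal N_S(F)$. We use three standard facts [12, 18].

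* **(F1)** Let $S$ be given by finitely many inequalities. Two points lie in the relative interior of the same face exactly when the same inequalities are tight at them. Inclusion of faces is reverse inclusion of these tight sets. The tight inequalities, read as equations, define the affine hull of the face, and their normals generate its normal cone.
* **(F2)** The vector $f$ exposes $F$ if and only if $f\in\operatorname{ri}\mathcal N_S(F)$.
* **(F3)** Taking relative interiors of convex sets commutes with linear images and with products.

Let $\nu(S)$ be the number of vertices, $\phi(S)$ the number of faces, and $\sigma(S)$ the number of pairs of faces $F\subseteq F'$. A *description* of $S$ lists the faces, these pairs, and the coordinates of the vertices.

### 2.4 State propagation

Put $Q=\{(y,u):(u,z_k-y)\in W_k\}$. For $F\subseteq S_k$ and $G\subseteq Q$ let

$$F*G=\{Ax+Bu:\ x\in F,\ (Cx+Du,u)\in G\}.$$

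Witsenhausen's recursion is then $S_{k+1}=S_k*Q$.

## 3 Alignment and resets

### 3.1 Alignment

When $Q$ is a square, alignment of $(y,u)$ with $(y^*,u^*)$ in the sense of [8] means that $(y^*,u^*)\in\mathcal N_Q(y,u)$. We need a version for faces.

**Definition 1.** A face $F$ of $S_k$ and a face $G$ of $Q$ form an *aligned pair* if

* **(P)** $(Cx+Du,u)\in\operatorname{ri}G$ for some $x\in\operatorname{ri}F$ and some $u$; and
* **(D)** equations (2) hold for some $f\in\operatorname{ri}\mathcal N_{S_k}(F)$, some $(y^*,u^*)\in\operatorname{ri}\mathcal N_Q(G)$ and some $f^+$.

### 3.2 Resets

**Definition 2.** An *explanation* of a block $z_{s:t-1}$ is a sequence $(x_{s:t},e_{s:t-1})$ satisfying (1) and $e_j\in W_j$, with no restriction on $x_s$. The set of final states of explanations is denoted $S_{s,t}$. The block is a *reset* if, for any two explanations, there is a third with the initial state of the first and the final state of the second.

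The set $S_{s,t}$ does not involve $S_0$ or any measurement before time $s$.

**Proposition 3.** *If some sub-block of $z_{s:k-1}$ is a reset, then $S_k=S_{s,k}$.*

*Proof.* Clearly $S_k\subseteq S_{s,k}$. Conversely, take any explanation of $z_{s:k-1}$, and any trajectory from $S_0$ consistent with $z_{0:k-1}$. Follow the trajectory until the reset begins, cross to the explanation during the reset, and follow the explanation to time $k$. Its final state is therefore in $S_k$. ∎

### 3.3 Fundamental theorem

The long run results use the following assumption.

**(A)** There is an integer $n\ge1$ such that the plant is observable and reachable on every $n$ consecutive steps. That is, for every $s$, zero inputs and $y_{s:s+n-1}=0$ force $x_s=0$, and unconstrained inputs can steer $x_s=0$ to any $x_{s+n}$.

Every minimal time-invariant plant satisfies (A) with $n=m$. This includes all the plants of [8]. Stability is not required.

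**Theorem 4.** *Assume (A). For every $s$ there are $\varepsilon>0$ and points $\bar e_j\in W_j$, $s\le j<s+5n$, depending only on the plant data at these times, with the following property. Any block $z_{s:s+5n-1}$ that has an explanation with $|e_j-\bar e_j|\le\varepsilon$ for all $j$ is a reset.*

We call $\bar e$ the *pattern*, and call a block with such an explanation *certified*. The first and last $2n$ steps of the pattern confine every explanation to a small neighbourhood at times $s+n$ and $s+4n$. The middle $n$ steps leave room to join any two explanations. The proof is in Appendix A.

## 4 Main results

The first two theorems describe one step and do not need (A). All proofs are in the Appendix.

**Theorem 5.** *For every plant (1) the following hold.*

*(a) Let $x\in S_k$, $y=Cx+Du$, $(y,u)\in Q$ and $x^+=Ax+Bu$. Then $f^+\in\mathcal N_{S_{k+1}}(x^+)$ if and only if (2) holds for some $f\in\mathcal N_{S_k}(x)$ and some $(y^*,u^*)\in\mathcal N_Q(y,u)$.*

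*(b) The map $(F,G)\mapsto F*G$ is a bijection from the aligned pairs onto the faces of $S_{k+1}$. For aligned pairs, $F*G\subseteq F'*G'$ if and only if $F\subseteq F'$ and $G\subseteq G'$. The vectors $f^+$ occurring in (D) are exactly those that expose $F*G$.*

For scalar plants, part (a) gives Theorem 11 of [8] and the "if" half of their Theorem 10. The "only if" half should be read with the quantifier "for some" used here, because precursors need not be unique. Part (b) says that no face is produced twice and nothing redundant is produced. It needs neither general position nor full dimension of $S_k$.

**Theorem 6.** *Let $r=\dim\ker[A\ \ B]$. From descriptions of $S_k$ and $Q$, a description of $S_{k+1}$ can be computed with $O(m^3\sigma(S_k)\sigma(Q))$ arithmetic operations and comparisons. The implied constant depends only on $q$ and $r$.*

If $A$ is invertible, or the plant is time-invariant and reachable, then $r=p$. For a fixed plant the cost is linear in the size of the description of $S_k$, and for $m\le3$ it is linear in the number of vertices. By comparison, the algorithm sketched in [8] intersects all pairs of facets whose normals have first components of opposite signs.

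We turn to the long run. The distribution of the random measurements is not specified in the text of [8], so we treat two natural models.

* **(R1)** The measurements come from a true trajectory with $x_0\in S_0$ and random noise $e_k\in W_k$. For each $\delta>0$ there is $\pi(\delta)>0$ such that, for all $k$ and all $\bar e\in W_k$,
$$\mathbb P\big(|e_k-\bar e|\le\delta\ \big|\ x_0,e_{0:k-1}\big)\ge\pi(\delta).$$
* **(R2)** Given the past, $z_k$ is uniformly distributed on the set of values for which $S_{k+1}$ is non-empty.

For example, when $W_k=W$, any independent identically distributed noise with support $W$ satisfies (R1).

**Theorem 7.** *Assume (A) and either (R1) or (R2). Suppose that the plant data take finitely many values, as they do for time-invariant, periodic and switched plants. Then there are $\rho\in(0,1)$ and $K,\gamma>0$ for which the following hold.*

*(a) For all $1\le N\le k$,*
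$$\mathbb P\big(S_k\ne S_{k-N,k}\big)\le\rho^{\lfloor N/(5n)\rfloor}.$$

*(b) For all $k\ge0$ and $t\ge1$,*
$$\mathbb P\big(\phi(S_k)>t\big)\le Kt^{-\gamma}.$$

*(c) Suppose that the plant data are constant, and that (R1) holds with independent identically distributed noise. Let $x_k$ be the true state. There is a stationary ergodic sequence of random polytopes $\bar S_k$, not depending on $S_0$ or $x_0$, such that*
$$\mathbb P\big(S_j-x_j=\bar S_j\text{ for all }j\ge k\big)\ge1-\rho^{\lfloor k/(5n)\rfloor}.$$

Parts (b) and (c) settle the question of levelling off, at every order. In the setting of (c), the distribution of the numbers of vertices and facets converges geometrically in total variation. By the ergodic theorem, the proportion of times at which $\phi(S_k)>t$ tends almost surely to a limit that is at most $Kt^{-\gamma}$.

The proof also gives an exact filter with bounded expected storage. Every $5n$ steps, test whether the latest block is certified; this is a linear program of fixed size. If the block starting at $s$ passes, discard everything earlier. By Proposition 3, $S_k$ is then the projection of a polytope with $O(k-s)$ variables and constraints. Appendix D shows that each test succeeds with conditional probability at least $1-\rho$. So the number of stored measurements has a geometric tail, uniformly in time.

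**Remark 8.** Neither observability nor the condition on the noise can simply be omitted. Let $A$ be one half of a plane rotation through an irrational multiple of $\pi$. Let $B=(1,0)^T$, $D=0$, $W_k=[-1,1]^2$ and $S_0=\{0\}$. If $C=0$, no input sequence is ever excluded. Then $S_k$ is a sum of $k$ non-parallel segments and has $2k$ vertices. If $C=(1/8,0)$, the plant is minimal and always has $|y_k|\le1/4$. The same conclusion then holds whenever the true measurement noise stays in $[-1/2,1/2]$.

## 5 Examples

The limits of Theorem 7 already appear for the scalar plants with transfer function

$$P(\lambda)=\frac{1-\hat c(\lambda)}{1+\hat c(\lambda)},\qquad \hat c(\lambda)=c_1\lambda+\dots+c_m\lambda^m,\qquad c_m\neq0,$$

where $\lambda$ is the unit delay. We take $W_k=[-1,1]^2$ and $S_0=\{0\}$. The numerator and denominator are coprime, and the plant is stable when $\sum|c_j|<1$. These plants satisfy all the assumptions of [8].

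**Theorem 9.** *(a) Let $m\ge2$ and $\hat c=\lambda^{m-1}/4-\lambda^m/64$. The constant measurements $z_k=1$ are consistent and give $\nu(S_k)\ge2^k$ for all $k$.*

*(b) Let $\hat c=\alpha\lambda+\alpha\lambda^2-\alpha^2\lambda^3$ with $\alpha>0$ sufficiently small. Let all the $u_k$ and $w_k$ be independent and uniform on $[-1,1]$. Then*

$$\mathbb E\min\{\nu(S_k),2^N\}\ge\tfrac12\exp(\alpha^2N)\qquad(0\le N\le k). \tag{3}$$

*In particular $\mathbb E\,\nu(S_k)$ grows exponentially, $\mathbb E\,\nu(\bar S_0)=\infty$, and $k^{-1}\sum_{j<k}\nu(S_j)\to\infty$ almost surely.*

Theorem 5 gives $\phi(S_{k+1})\le9\phi(S_k)$ here, so exponential growth is the worst possible. If Theorem 7(b) held with $\gamma\ge1$, the left side of (3) would be $O(N)$. Hence a power law with exponent below one is the best form of tail bound available in general. For the plant in (b), the distribution of the complexity settles while its running average diverges.

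## 6 CONCLUSIONS

Propagation by alignment extends to the faces of uncertainty sets for all multivariable time-varying plants. Under the hypotheses of Theorem 7 the recursion forgets its past exactly. Its complexity then levels off in distribution, though not necessarily in the mean.

We have not tried to optimise $\rho$ and $\gamma$, and the level reached may be very high for plants of large order. We also do not know whether the finiteness assumption on the plant data in Theorem 7 can be replaced by uniform observability and reachability.

## A Proof of Theorem 4

Shift time so that $s=0$. For $i=1,\dots,5$ let $I_i=\{(i-1)n,\dots,in-1\}$. Write $e^i$ for the noise on $I_i$, which lies in $W^i=\prod_{j\in I_i}W_j$. Constants in $O(\cdot)$ depend only on the plant data in the block.

**The pattern.** The difference of two explanations of the same measurements satisfies the equations (1) with $z=0$. Apply a left inverse of the observability matrix on $I_i$. This expresses the difference $\Delta x_{(i-1)n}$ as a linear function of $\Delta e^i$, and the state equation then does the same for $\Delta x_{in}$. So there are matrices $H_1,H_2,H_4,H_5$, depending only on the plant data, such that any two explanations of a block satisfy

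$$\Delta x_n=H_1\Delta e^1=H_2\Delta e^2,\qquad \Delta x_{4n}=H_4\Delta e^4=H_5\Delta e^5. \tag{4}$$

Choose $\bar e^1\in W^1$ to maximise $\|H_1e^1\|$, and put $a=H_1\bar e^1$. Choose $\bar e^2\in W^2$ to minimise $\langle a,H_2e^2\rangle$. Choose $\bar e^4$ and $\bar e^5$ in the same way from $H_4$ and $H_5$. Let $\bar e^3$ be an interior point of $W^3$.

Let $\varepsilon\le1$, and fix a block with a reference explanation $(x,e)$ satisfying $|e-\bar e|\le\varepsilon$.

**All explanations nearly agree at times $n$ and $4n$.** Let $(x',e')$ be any explanation, and put $a'=H_1(e')^1$. By (4),

$$a'-a=x'_n-x_n+O(\varepsilon)=H_2\big((e')^2-\bar e^2\big)+O(\varepsilon).$$

The choice of $\bar e^2$ gives $\langle a,a'-a\rangle\ge-O(\varepsilon)$, and the choice of $\bar e^1$ gives $\|a'\|\le\|a\|$. Therefore

$$\|a'-a\|^2=\|a'\|^2-\|a\|^2-2\langle a,a'-a\rangle\le O(\varepsilon).$$

The same argument applies at time $4n$. Hence every explanation satisfies

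$$x'_n-x_n=O(\sqrt\varepsilon),\qquad x'_{4n}-x_{4n}=O(\sqrt\varepsilon). \tag{5}$$

**Staying near the reference on $I_2$ and $I_4$.** We use Hoffman's bound [9]. For every matrix $M$ there is a constant $c$, independent of $b$, such that if $Mv\le b$ is solvable, then every $v_0$ lies within $c\,|(Mv_0-b)_+|$ of a solution.

Let $(x',e')$ and $(x'',e'')$ be any two explanations of the block. Consider the explanations of the measurements on $I_2$ that start at $x'_n$. They are the solutions of a linear system whose matrix depends only on the plant data. The restriction of $(x',e')$ is one solution. The restriction of $(x,e)$ violates only the condition on the initial state, and by (5) the violation is $O(\sqrt\varepsilon)$. So some solution ends at a state

$$\tilde x_{2n}=x_{2n}+O(\sqrt\varepsilon).$$

Likewise, some explanation of the measurements on $I_4$ ends at $x''_{4n}$ and starts at a state

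$$\tilde x_{3n}=x_{3n}+O(\sqrt\varepsilon).$$

**Joining on $I_3$.** By reachability, changing the reference inputs on $I_3$ by $O(\sqrt\varepsilon)$ steers $\tilde x_{2n}$ to $\tilde x_{3n}$. The outputs change by $O(\sqrt\varepsilon)$. Change $w$ by the opposite amount, so that the measurements stay the same. The resulting noise is within $O(\sqrt\varepsilon)$ of the interior point $\bar e^3$. It therefore lies in $W^3$ once $\varepsilon$ is below a threshold depending only on the plant data.

Concatenate $(x',e')$ on $I_1$, the three pieces just constructed, and $(x'',e'')$ on $I_5$. This is an explanation from $x'_0$ to $x''_{5n}$. ∎

## B Proof of Theorem 5

Write $S=S_k$ and $S^+=S_{k+1}$. Define

$$\Psi(x,u)=(x,\,Cx+Du,\,u),\qquad \Pi(x,u)=Ax+Bu,\qquad R=\Psi^{-1}(S\times Q).$$

Then $R$ is a polytope, $S^+=\Pi R$, and (2) reads $\Pi^Tf^+=\Psi^T(f,y^*,u^*)$. Describe $R$ by composing the inequalities of $S\times Q$ with $\Psi$. The same inequalities are tight at $\zeta\in R$ and at $\Psi\zeta$. By (F1),

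$$\mathcal N_R(x,u)=\Psi^T\big(\mathcal N_S(x)\times\mathcal N_Q(Cx+Du,u)\big). \tag{6}$$

The point $\Pi\zeta$ maximises $f^+$ over $S^+$ exactly when $\zeta$ maximises $\Pi^Tf^+$ over $R$. Together with (6), this proves (a).

For (b), the faces of $S\times Q$ are the products $F\times G$. The tight set of $F\times G$ occurs at a point of $R$ exactly when (P) holds. By (F1), the map

$$(F,G)\mapsto R(F,G):=\Psi^{-1}(F\times G)$$

is therefore an order isomorphism from the pairs satisfying (P) onto the faces of $R$.

If $f^+$ exposes the face $F^+$ of $S^+$, then $\Pi^Tf^+$ exposes $R\cap\Pi^{-1}F^+$, whose image under $\Pi$ is $F^+$. So $\Pi$ gives an order isomorphism from the faces of $R$ exposed by vectors in the range of $\Pi^T$ onto the faces of $S^+$.

By (F2), (F3) and (6), for a pair satisfying (P) the vector $\Pi^Tf^+$ exposes $R(F,G)$ if and only if

$$\Pi^Tf^+\in\Psi^T\big(\operatorname{ri}\mathcal N_S(F)\times\operatorname{ri}\mathcal N_Q(G)\big).$$

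This is condition (D). Since $\Pi R(F,G)=F*G$, composing the two isomorphisms proves (b). ∎

## C Proof of Theorem 6

We keep the notation of Appendix B. Note that $p\le r$. From the descriptions, read off the vertices of each face and the facets containing it. Gaussian elimination gives equations for the affine hulls of $S$ and $Q$, and one inequality for each facet, in $O(m^3\sigma(S)+\sigma(Q))$ operations. Count each equation as two inequalities. Let $l(F)$ be the number of vertices of $F$ plus the number of inequalities tight on $F$. Then

$$\sum_F l(F)=O(m\sigma(S)),\qquad \sum_G l(G)=O(\sigma(Q)). \tag{7}$$

**Testing (P).** Put $J(y,u)=y-Du$. By (F3), condition (P) says that $\operatorname{ri}(CF)$ meets $\operatorname{ri}(JG)$. This fails exactly when the two sets can be properly separated [12, Theorem 11.3]. Equivalently, for some $(\xi,\beta)\in\mathbb R^{q+1}$ the numbers

$$\beta-\langle\xi,Cv\rangle\quad(v\text{ a vertex of }F),\qquad \langle\xi,Jv'\rangle-\beta\quad(v'\text{ a vertex of }G)$$

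are non-negative and have sum $1$.

**Testing (D).** Let the $a_i$ be the images under $\Psi^T$ of the normals tight on $F\times G$. By (F3), condition (D) says that some combination of the $a_i$ with all coefficients positive is orthogonal to $\ker\Pi$. By Stiemke's theorem of the alternative [16], this fails exactly when, for some $\xi\in\ker\Pi$, the numbers $\langle a_i,\xi\rangle$ are non-negative and have sum $1$.

These tests are linear programs in $q+1$ and $r$ variables. With the number of variables fixed, a linear program can be solved in time linear in its number of constraints [11]. So forming and solving both tests costs $O(m(l(F)+l(G)))$ for each pair.

**Assembling the description.** Run through the $\sigma(S)\sigma(Q)$ quadruples with $F'\subseteq F$ and $G'\subseteq G$. By Theorem 5 this yields all inclusions between faces of $S^+$. A bounded number of such passes also finds the minimal aligned pairs and, beneath each of them, a pair $(F',G')$ minimal among those satisfying (P).

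The face $R(F',G')$ is a vertex of $R$, and its image is the corresponding vertex of $S^+$. By (F1) it is found from its tight equations in $O(m^2(l(F')+l(G')))$ operations. Summing over pairs and using (7) gives the stated bound. ∎

## D Proof of Theorem 7

Only finitely many sequences of plant data of length $5n$ occur. We may therefore use finitely many patterns and a single $\varepsilon$ in Theorem 4. We first show that, conditionally on the past, each block of length $5n$ is certified with probability at least $1-\rho$, for some fixed $\rho\in(0,1)$.

Under (R1), the true noise is within $\varepsilon$ of the pattern with conditional probability at least $\pi(\varepsilon)^{5n}$. The true trajectory then certifies the block.

Under (R2), $z_k$ is uniform on

$$Z_k=\{C_kx+D_ku+w:\ x\in S_k,\ (u,w)\in W_k\}.$$

The diameters of the sets $S_k$ have a deterministic bound. For $k\ge n$ this follows as in (4), and for $k<n$ it follows from boundedness of $S_0$. So $\operatorname{vol}Z_k\le V$ for a constant $V$.

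Near each pattern choose a cube in $\prod_jW_j$, with centre $\hat e$ and radius $\delta>0$, all of whose points are within $\varepsilon$ of the pattern. One $\delta$ serves for all patterns. For a block starting at $s$, pick any $x\in S_s$, and let $\hat z$ be the measurements generated by $x$ and $\hat e$. Any block $z$ with $|z-\hat z|\le\delta$ is explained by changing only the $w$ components of $\hat e$. It is thus consistent with the past and certified. Drawing the measurements one at a time, we obtain such a block with probability at least $((2\delta)^q/V)^{5n}$.

**Part (a).** The window $z_{k-N:k-1}$ contains $\lfloor N/(5n)\rfloor$ disjoint blocks. The probability that none is certified is at most $\rho^{\lfloor N/(5n)\rfloor}$. Apply Theorem 4 and Proposition 3.

**Part (b).** Let $\Lambda=\max_j\phi(W_j)$ and $N\ge n$. Suppose first that $k\ge N$. The noise sequences that occur in explanations of $z_{k-N:k-1}$ form a section of $\prod_jW_j$ by an affine subspace. By observability, $S_{k-N,k}$ is an affine image of this section. As in Appendix B, neither operation increases the number of faces, so $\phi(S_{k-N,k})\le\Lambda^N$. If instead $k<N$, Theorem 5 gives $\phi(S_k)\le\phi(S_0)\Lambda^N$. By (a), for every $k$,

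$$\mathbb P\big(\phi(S_k)>\phi(S_0)\Lambda^N\big)\le\rho^{\lfloor N/(5n)\rfloor}.$$

This proves (b), with $\gamma=\log(1/\rho)/(5n\log\Lambda)$ and a suitable $K$.

**Part (c).** Extend the noise to an independent identically distributed sequence indexed by $\mathbb Z$. For $s<k$ let $\bar S_{s,k}$ be the set of final states of solutions of (1) from time $s$ to time $k$, with $z=0$, free initial state, and noise at time $j$ in $W-e_j$. This set depends only on $e_{s:k-1}$ and decreases as $s$ decreases. By linearity it equals $S_{s,k}-x_k$, for a plant started at any time up to $s$.

Suppose that the true noise follows the pattern to within $\varepsilon$ somewhere between times $s$ and $k$. Proposition 3, applied to a plant started at time $s'$, gives $\bar S_{s',k}=\bar S_{s,k}$ for all $s'\le s$. Almost surely this happens for some $s$, so

$$\bar S_k:=\bigcap_{s<k}\bar S_{s,k}$$

is a polytope. It is a fixed measurable function of $(e_{k-1},e_{k-2},\dots)$, so the sequence is stationary and ergodic.

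With probability at least $1-\rho^{\lfloor k/(5n)\rfloor}$, the true noise follows the pattern somewhere between times $0$ and $k$. On that event $S_j-x_j=\bar S_{0,j}=\bar S_j$ for all $j\ge k$. ∎

## E Proof of Theorem 9

Write $x=(x^{(1)},\dots,x^{(m)})$ and $\ell(x)=\sum_jc_jx^{(j)}$. A minimal realisation of $P$ is

$$x^+=\big(u-\ell(x),\,x^{(1)},\dots,x^{(m-1)}\big),\qquad y=u-2\ell(x).$$

**Vertices that double.** The dual equations (2) become

$$f_1^+=y^*+u^*,\qquad f^+_{j+1}=f_j+c_j(u^*-y^*)\quad(j<m),\qquad 0=f_m+c_m(u^*-y^*).$$

Put $\mu=-f_m/c_m$. Both $(y^*,u^*)=(0,\mu)$ and $(y^*,u^*)=(-\mu,0)$ give solutions, with

$$f^+=(\pm\mu,\ f_1+c_1\mu,\ \dots,\ f_{m-1}+c_{m-1}\mu).$$

In each part of the theorem there is a non-empty open cone $\mathcal K$ on which $\mu>0$, and which both maps $f\mapsto f^+$ carry into itself.

* In (a), take $\mathcal K=\{f:|f_j|<8f_m\text{ for all }j<m\}$. Here $\mu=64f_m$, so $|f_j|<\mu/8$ for $j<m$. Hence $f_m^+>\mu/8$, and $|f_j^+|\le\mu<8f_m^+$ for $j<m$.
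* In (b), take $\mathcal K=\{f:f_2>0,\ f_3>\alpha|f_1|\}$. Here $\alpha\mu=f_3/\alpha>|f_1|$. Hence $f_2^+>0$ and $f_3^+>\alpha\mu=\alpha|f_1^+|$.

Call a vertex *marked* if some vector in $\mathcal K$ exposes it. Every polytope has a marked vertex, because the vectors exposing vertices are dense. Let $x$ be a marked vertex of $S_k$ with

$$0<z_k+2\ell(x)<2. \tag{8}$$

Then the line $y-u=-2\ell(x)$ meets the relative interiors of two sides of the square $Q$, namely $u=1$ and $y=z_k-1$. These sides are exposed by $(0,\mu)$ and $(-\mu,0)$ respectively. So $\{x\}$ forms an aligned pair with each of them.

By Theorem 5(b), these pairs give two marked vertices of $S_{k+1}$, the *children* of $x$. Their first coordinates are

$$1-\ell(x)\qquad\text{and}\qquad z_k-1+\ell(x). \tag{9}$$

The same theorem shows that the children of all the marked vertices are pairwise distinct.

**Part (a).** If $|x|\le3/2$, then $|\ell(x)|\le\frac{17}{64}\cdot\frac32<\frac12$. With $z_k=1$, condition (8) holds, and by (9) both children again have norm at most $3/2$. By induction, the marked vertex $0$ of $S_0$ has $2^k$ descendants in $S_k$.

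**Part (b): the mean number of descendants.** Let $x_k$ be the true state. For $x\in S_k$ call $v=x-x_k$ its *offset*. The first coordinate of $x^+$ is $(u+y)/2$, and each of $u,y$ ranges over an interval of length $2$. So all offsets lie in $[-2,2]^3$.

Put $l=\ell(v)$. Since $z_k=u_k+w_k-2\ell(x_k)$, condition (8) reads

$$0<u_k+w_k+2l<2.$$

By (9), the offsets of the children have first coordinates $1-u_k-l$ and $-(1-w_k-l)$. Integrating over the independent uniform variables $u_k,w_k$, the expected number of children whose offset has first coordinate in $dt$ is $\kappa(l,t)\,dt$, where

$$\kappa(l,t)=\psi(l,t)+\psi(l,-t),\qquad \psi(l,t)=\tfrac12\,\mathbf 1_{\{0\le t+l\le2\}}\big(1-\tfrac12|t-l|\big)_+ .$$

The function $\kappa(l,\cdot)$ is even and supported in $[-2,2]$. It is within $O(|l|)$ in $L^1$ of the triangular probability density $\frac12(1-|t|/2)_+$, which has variance $2/3$. Its integral is

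$$g(l)=\begin{cases}1+2l-2l^2,&0\le l\le1,\\ (1+l)^2,&-1\le l\le0.\end{cases}$$

Consequently, for small $l$,

$$\log g(l)=2l-4l_+^2-l_-^2+O(|l|^3). \tag{10}$$

Condition on the noise before time $k-N$. Take the lexicographically first marked vertex of $S_{k-N}$, and call its offset $(t_0,t_{-1},t_{-2})$. The offsets at each time are independent of the noise at that time. By linearity of expectation, the expected number of descendants in $S_k$ is

$$M_N=\int\prod_{j=1}^N\kappa(l_j,t_j)\,dt_1\cdots dt_N,\qquad l_j=\alpha t_{j-1}+\alpha t_{j-2}-\alpha^2t_{j-3}.$$

No independence between different lines of descent is needed here. The descendants are distinct vertices, and there are at most $2^N$ of them. To prove (3) it thus suffices to show that $M_N\ge\frac12\exp(\alpha^2N)$ for every initial offset in $[-2,2]^3$.

**Part (b): a change of measure.** Let $\alpha<1/8$. Define an auxiliary process by $T_j=t_j$ for $j\le0$ and

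$$L_j=\alpha T_{j-1}+\alpha T_{j-2}-\alpha^2T_{j-3},$$

where for $j\ge1$ the conditional density of $T_j$ given the past is

$$(1+4\alpha t)\,\kappa(L_j,t)/g(L_j).$$

This is a probability density, because $\kappa$ is even in $t$ and $|4\alpha t|<1$ on its support. We have $|T_j|\le2$ and $|L_j|\le5\alpha$. Moreover

$$M_N=\mathbb E\prod_{j=1}^N\frac{g(L_j)}{1+4\alpha T_j},$$

so Jensen's inequality gives

$$\log M_N\ge\sum_{j=1}^N\Big(\mathbb E\log g(L_j)-\mathbb E\log(1+4\alpha T_j)\Big). \tag{11}$$

All implied constants below are absolute. For every past, the conditional law of $T_j$ is within $O(\alpha)$ in total variation of the triangular law. Using this and the evenness of $\kappa$, for $j\ge1$ we obtain

$$\mathbb E\,T_j=4\alpha\,\mathbb E\!\int t^2\frac{\kappa(L_j,t)}{g(L_j)}\,dt=\tfrac83\alpha+O(\alpha^2),\qquad \mathbb E\,T_j^2=\tfrac23+O(\alpha).$$

Hence

$$\mathbb E\log(1+4\alpha T_j)=4\alpha\,\mathbb E\,T_j-8\alpha^2\,\mathbb E\,T_j^2+O(\alpha^3)=\tfrac{16}3\alpha^2+O(\alpha^3).$$

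Now let $j\ge4$. Then $\mathbb E\,L_j=\frac{16}3\alpha^2+O(\alpha^3)$. The law of $(T_{j-2},T_{j-1})$ is within $O(\alpha)$ of that of two independent triangular variables, whose sum is symmetric with variance $4/3$. So $\mathbb E\,[(L_j)_+^2]$ and $\mathbb E\,[(L_j)_-^2]$ both equal $\frac23\alpha^2+O(\alpha^3)$. By (10),

$$\mathbb E\log g(L_j)=\Big(\tfrac{32}3-\tfrac83-\tfrac23\Big)\alpha^2+O(\alpha^3)=\tfrac{22}3\alpha^2+O(\alpha^3).$$

Each term of (11) with $j\ge4$ is therefore $2\alpha^2+O(\alpha^3)$, and each of the first three terms is $O(\alpha)$. For sufficiently small $\alpha$ it follows that $\log M_N\ge\alpha^2N-\log2$ for every $N$. This proves (3).

Taking $N=k$ gives the exponential growth of $\mathbb E\,\nu(S_k)$. Fixing $N$ and letting $k\to\infty$, Theorem 7(c) gives

$$\mathbb E\min\{\nu(\bar S_0),2^N\}\ge\tfrac12\exp(\alpha^2N),$$

so $\mathbb E\,\nu(\bar S_0)=\infty$. Finally, almost surely $\nu(S_j)=\nu(\bar S_j)$ for all large $j$. The ergodic theorem, applied to $\min\{\nu(\bar S_j),2^N\}$ for each $N$, shows that the running average tends to infinity. ∎
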